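# A Sharp Chebyshev Bound for Sampling-based Shapley Value Approximation at √6 or More Standard Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shapley value is commonly estimated by averaging $m$ sampled marginal contributions. When only their variance is known, the central limit theorem gives no finite-sample guarantee, and Maleki *et al.* therefore used Chebyshev's inequality. We determine the best possible bound. For every $m$ and every $t\ge\sqrt6$, the probability of an error of at least $t$ standard errors is maximised by a symmetric three-point distribution. The result holds for arbitrary i.i.d. random variables, and so solves, in this range, an extremal problem that goes back to Robbins (1948). It gives the exact sample size required by simple random sampling at every confidence level of at least $6/7$. We also obtain the exact dimension-free bound for the Euclidean error over all players when $t\ge\sqrt6$, and the exact one-sided bound when $t\ge4$. Finally, we deduce from a known permanent inequality that stratifying all players' arrival times preserves every Chernoff bound, with $m$ replaced by $\ln m!/\ln m$.

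## 1 Introduction

The Shapley value [20] divides the worth of a coalition according to the expected marginal contributions of its members. In a general game this expectation involves exponentially many coalitions, so it is usually estimated from a random sample of joining orders.

Castro *et al.* [3] attached to this estimate a confidence interval based on the central limit theorem (CLT). Maleki *et al.* [14] objected that, with finitely many samples, the interval carries an error that they regarded as unquantifiable. They replaced it with Chebyshev's inequality: if the marginal contributions have variance $\sigma^2$, then the average of $m$ samples errs by $t\sigma/\sqrt m$ or more with probability at most $1/t^2$.

Chebyshev's inequality, however, uses only the fact that the samples are uncorrelated. This leaves open what the worst-case error probability actually is. Equivalently, one asks for the sharp form of Chebyshev's inequality for the mean of independent, identically distributed (i.i.d.) variables [18]. To our knowledge, no formula for general $m$ was available, even for large $t$.

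Our contributions are as follows:

- For every $m$ and every $t\ge\sqrt6$, the worst-case probability is exactly
$$1-\frac1\pi\int_0^\pi\Big(1-\frac{1-\cos x}{mt^2}\Big)^m dx .$$
For $m\ge2$ the extremal distribution is unique. In particular, the worst-case coverage of the nominal 99% CLT interval is determined for every $m$, and it increases to about 86.5%.
- For the Euclidean error over all players, with $\sigma^2$ the total variance, the worst-case probability is exactly $1-(1-1/(mt^2))^m$ when $t\ge\sqrt6$. For one-sided errors with $t\ge4$, it is attained by a two-point distribution.
- Latin hypercube sampling of arrival times satisfies the Chernoff bounds of $\ln m!/\ln m$ independent samples, for $m\ge2$ and any number of players.

The first item is the main result, and the second uses the same method. The third is a short consequence of a theorem of Bristiel and Caputo [1]. Some restriction on $t$ is necessary, but we do not determine the weakest one. Our range includes the shortest *valid* two-sided intervals around the sample mean at the 90%, 95% and 99% levels. It does not include the nominal 95% CLT interval, for which $t=1.96$.

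Section 2 introduces notation and Section 3 discusses earlier work. Sections 4 and 5 treat simple random sampling and stratified sampling, respectively. Section 6 concludes.

## 2 Preliminaries

A game consists of a set $N$ of $n$ players and a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. For an order $O$ of the players, let $P_i^O$ be the set of predecessors of $i$. The marginal contribution of $i$ is
$$\Delta_i(O)=v(P_i^O\cup\{i\})-v(P_i^O).$$
For a uniformly random order, its mean is the Shapley value $\phi_i$, and we denote its variance by $\sigma_i^2$. We write $|\cdot|$ for the Euclidean norm and $x_\pm=\max(\pm x,0)$.

Let $T^0$ be a sum of $m$ independent variables, each equal to $1$ and to $-1$ with probability $u/(2m)$ apiece, and to $0$ otherwise. By Fourier inversion,
$$K_m(u):=\Pr(T^0\ne0)=1-\frac1\pi\int_0^\pi\Big(1-\frac um(1-\cos x)\Big)^m dx. \tag{1}$$
For $0<u\le1/6$, this is increasing in $u$. As $m$ grows, it decreases to $1-e^{-u}I_0(u)$, where $I_0$ is the modified Bessel function. Since $1-e^{-y}\ge y-y^2/2$, we also have
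$$K_m(u)\ge u-\tfrac34u^2. \tag{2}$$

## 3 Related Work

### 3.1 Approximating the Shapley value

The estimator we analyse is that of [3,14]. Later work has changed the sampling scheme [16] or obtained bounds under the assumption of bounded coalition values [12]. Under a variance bound alone, nonlinear estimators have much smaller deviations than the average at high confidence [4,11]. Those results do not determine the worst case of the average itself.

### 3.2 Sharp tail bounds for sums

Robbins [18] studied the best constant in Chebyshev's inequality for i.i.d. sums, and Ghosh and Meeden [5] discussed the non-attainability of Chebyshev's bound. Hoeffding and Shrikhande [10] considered the general problem with prescribed moments, and solved it for two nonnegative summands with a given mean.

The closest result for our problem is Catoni's lower bound [4, Proposition 6.2], which comes from the three-point distribution above. With $u=1/t^2$, it places the answer between $u(1-u/m)^{m-1}$ and $u$. The distribution is therefore a known example. What we prove is that no other is worse.

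For nonnegative summands with given means, exact tail bounds in which a single large summand is decisive were obtained by Samuels [19] and by Łuczak *et al.* [13]. In our setting the summands can cancel, and this changes the answer. Sharp Chebyshev bounds are also known under shape constraints [7], which general games do not satisfy.

### 3.3 Stratified sampling

Maleki *et al.* stratify by coalition size, separately for each player. Latin hypercube sampling [15] stratifies all coordinates at once, and its variance is at most that of $m-1$ independent samples [17]. Gnewuch and Hebbinghaus [6] obtained exponential bounds for box-type indicators, with a factor that depends on the dimension. Section 5 gives a dimension-free bound for arbitrary bounded functions.

## 4 Simple Random Sampling

Simple random sampling draws independent uniform orders $O_1,\dots,O_m$ and returns $\hat\phi_i=\frac1m\sum_j\Delta_i(O_j)$ for every player. Its error is governed by the following theorem, in which the variables need not have mean zero.

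**Theorem 1.** *Let $S$ be the sum of i.i.d. variables $X_1,\dots,X_m$. Suppose that $\mathbb E|S|^2\le u$, where $0<u\le1/6$.*

*(a) If the variables are real, then $\Pr(|S|\ge1)\le K_m(u)$. For $m\ge2$, equality holds if and only if $X_1\in\{-1,0,1\}$ almost surely and $\Pr(X_1=1)=\Pr(X_1=-1)=u/(2m)$.*

*(b) If the variables take values in $\mathbb R^D$, then $\Pr(|S|\ge1)\le1-(1-u/m)^m$. This bound is attained when $D\ge m$.*

For $m=1$ both bounds are Markov's inequality, so we assume $m\ge2$ until Section 4.5.

The idea is to label a sample "large" with exactly the probability that the extremal variable is nonzero. Another distribution may gain by reaching the threshold without any large sample. The variance spent on this must be taken from the large samples, which then sometimes fail to reach the threshold. We show that the loss exceeds the gain.

### 4.1 Separating large samples from small ones

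Put
$$p=\frac um,\qquad \bar u=\frac u{1-p},\qquad \rho=1-\frac1m,\qquad \pi_0=(1-p)^m .$$
Then $\rho\bar u\le u$ and $\bar u\le12u/11$.

Suppose that the law of $X_1$ is written as a mixture of a *small* variable $W$, with weight $1-p$, and a *large* variable $V$, with weight $p$. The number $\nu$ of large samples is binomial, with $\Pr(\nu=0)=\pi_0$ and $\Pr(\nu=1)=\bar u\pi_0$. Define
$$a=\mathbb EW,\qquad B=ma,\qquad \beta=|B|,\qquad L=V+(m-1)a,$$
$$s=m\,\mathbb E|W-a|^2,\qquad q=s/\bar u,\qquad d=1-\mathbb E|L|^2,\qquad d_+=\mathbb E(1-|L|^2)_+ .$$
Thus $B$ is the expected sum when no sample is large, and $L$ is the conditional expected sum when $V$ is the only large sample. Note that $\rho s\le uq$.

We have $S=B+\sum_j(X_j-a)$ and $V-a=L-B$. Expanding the square gives
$$\mathbb E|S|^2=(1-u)\beta^2+u(1-d)+uq+\rho u^2|\mathbb EL-B|^2. \tag{3}$$

We choose the mixture as follows.

**Lemma 1.** *There are such a mixture and a number $\theta\ge0$ for which, almost surely,*
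$$|W+(m-1)a|\le\theta\le|L|.$$

*Proof.* Write $X=X_1$, which is square integrable because $S$ is. The functions $\omega$ with $0\le\omega\le1$ and $\mathbb E\omega(X)=p$ form a convex, weak-* compact subset of $L^\infty$. Choose $\omega$ in this set to maximise the weak-* continuous functional
$$\mathbb E\big[\omega(X)|X|^2\big]-\frac{m-1}{1-p}\,\big|\mathbb E[(1-\omega(X))X]\big|^2 .$$
Let $V$ and $W$ have densities $\omega/p$ and $(1-\omega)/(1-p)$ with respect to the law of $X$, and put $R=|X+(m-1)a|$. Differentiating towards any admissible $\omega'$ gives $\mathbb E[(\omega'-\omega)R^2]\le0$.

Let $\theta$ be a $(1-p)$-quantile of $R$. Take an admissible $\omega'$ equal to $1$ on $\{R>\theta\}$ and to $0$ on $\{R<\theta\}$. Then $(\omega'-\omega)(R^2-\theta^2)$ is nonnegative and has nonpositive mean. Hence $\omega=\omega'$ almost surely on $\{R\ne\theta\}$. ∎

For this mixture, (3) and $\mathbb E|S|^2\le u$ imply
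$$q+\frac{1-u}{u}\beta^2+\rho u|\mathbb EL-B|^2\ \le\ d\ \le\ d_+\ \le\ 1-\theta^2 . \tag{4}$$
Here the first inequality gives $d\ge0$, hence $\theta\le1$, and the last inequality then follows. Note that $(1-u)/u\ge5$.

### 4.2 Bounding the error when at most one sample is large

The gain and the loss described above are measured by
$$A=\Pr(|S|\ge1\mid\nu=0)/\bar u,\qquad F=\Pr(|S|<1\mid\nu=1).$$

**Lemma 2.** $A\le\big(\tfrac12+\theta^2-\tfrac12\theta^4\big)q+3.2\beta^2$.

*Proof.* Given $\nu=0$, we have $S=B+M$, where $M$ is a sum of $m$ independent copies of the bounded, centred variable $\xi=W-a$. Independence gives
$$\mathbb E|M|^4\le m\mathbb E|\xi|^4+3\rho s^2,\qquad \mathbb E\big[\langle B,M\rangle|M|^2\big]=m\mathbb E\big[\langle B,\xi\rangle|\xi|^2\big].$$
Also $\mathbb E\langle B,M\rangle^2\le\beta^2s$. Therefore
$$\mathbb E|B+M|^4\le\beta^4+3\rho s^2+m\,\mathbb E\Big[|\xi|^2\big(|\xi|^2+4\langle B,\xi\rangle+6\beta^2\big)\Big].$$
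The inner bracket equals $|\xi+B|^2+2\langle B,\xi+B\rangle+3\beta^2$, and $|\xi+B|\le\theta$ by Lemma 1. Markov's inequality and $\rho s\le q/6$ now give
$$A\le\beta^4/\bar u+q\big(\theta^2+2\theta\beta+3\beta^2+q/2\big).$$
By (4), $\beta^2/\bar u\le1.2(1-q)$ and $q\le1-\theta^2-5\beta^2$. Hence
$$A\le\tfrac12(1+\theta^2)q+2\theta\beta q+\big(1.2(1-q)+q/2\big)\beta^2 .$$
The last coefficient is at most $1.2$. To finish, use
$$2\theta\beta q\le2\beta^2+\tfrac12\theta^2q^2\le2\beta^2+\tfrac12\theta^2(1-\theta^2)q. \qquad ∎$$

The next lemma uses a shifted square, as in the classical proof of Cantelli's inequality. It requires only that $|L|\ge\theta\ge0$.

**Lemma 3.** $F\ge(1+\theta^2)d_+-(1+\theta)^2uq$.

*Proof.* Given $\nu=1$, we have $S=L+M'$, where $M'$ is centred, independent of $L$, and satisfies $\mathbb E|M'|^2=\rho s\le uq$. Condition on $L=xe$, where $e$ is a unit vector and $\theta\le x<1$.

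If $|S|\ge1$, then $|(1+\theta)S-\theta e|\ge1$. By Markov's inequality, this has conditional probability at most
$$\big((1+\theta)x-\theta\big)^2+(1+\theta)^2uq .$$
Moreover,
$$1-\big((1+\theta)x-\theta\big)^2=(1+\theta^2)(1-x^2)+2\theta(1-x)(x-\theta),$$
and the last term is nonnegative. Integrating over $\{|L|<1\}$ proves the claim. ∎

Define
$$g=\frac12+\theta^2-\frac{\theta^4}2+\frac{(1+\theta)^2}6,\qquad h=\frac{1-\theta}{1+\theta},\qquad \gamma=1+\theta^2-0.26h .$$
Lemmas 2 and 3 give
$$F-A\ge(1+\theta^2)d_+-gq-3.2\beta^2. \tag{5}$$
On $[0,1]$ we have $h\le(1-\theta)(1-\theta/2)$. Consequently,
$$\gamma\ge0.74,\qquad \gamma-g\ \ge\ 0.073-0.3\theta^2+\tfrac12\theta^4\ \ge\ 0.028. \tag{6}$$

*Proof of Theorem 1(b).* By (4)–(6), $F-A\ge\gamma(d_+-q-5\beta^2)\ge0$. Thus
$$\Pr(|S|\ge1)\le\Pr(\nu\ge1)+\bar u\pi_0(A-F)\le1-(1-p)^m .$$

For equality, let $X_1=0$ with probability $1-p$. Otherwise let it be a uniformly chosen vertex of a regular simplex inscribed in the unit sphere of $\mathbb R^m$. Then $\mathbb E|S|^2=u$. Any sum of $k$ vertices, with $1\le k\le m$ and repetitions allowed, has squared norm at least $k-k(k-1)/m\ge1$. ∎

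### 4.3 Bounding the effect of cancellation

In one dimension, large samples of opposite signs cancel. Write $L=\eta(1-z)$, where $\eta\in\{-1,1\}$ and $z=1-|L|$, taking $\eta=1$ when $L=0$. Let $T$ be the sum of the signs $\eta$ of the large samples.

Cancellation can be avoided by making the signs unbalanced, or by making the magnitudes unequal. These two gains are measured by
$$I=\frac{\Pr(T^0=0)-\Pr(T=0)}{\bar u\pi_0},\qquad J=\frac{\Pr(\nu\ge2,\ T=0,\ |S|\ge1)}{\bar u\pi_0}.$$
Since $\nu=1$ implies $T\ne0$, splitting according to whether $T=0$ gives
$$\Pr(|S|\ge1)\le K_m(u)-\bar u\pi_0\,(F-A-I-J). \tag{7}$$

**Lemma 4.**
$$I+J\le0.55\rho u(\mathbb EL-B)^2+0.39\beta^2+0.015q+0.26hd_++0.52(d_+-d).$$

*Proof.* Since $\bar u^2<1/30$ and $(2j)!/2\ge12^{j-1}$, for $j\ge1$ we have
$$w_j:=\frac{\Pr(\nu=2j)}{\bar u\pi_0}\le\frac{\rho\bar u^{2j-1}}{(2j)!}\le\frac{\rho\bar u}2\,360^{1-j}.$$

First consider $I$. With $\zeta=\mathbb E\eta$,
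$$I=\sum_{j\ge1}w_j\binom{2j}j4^{-j}\big(1-(1-\zeta^2)^j\big)\le\frac{\zeta^2}2\sum_{j\ge1}jw_j\le0.252\,\rho\bar u\zeta^2 .$$
We have $\zeta=(\mathbb EL-B)+B+\mathbb E[\eta z]$. By Cauchy–Schwarz,
$$\zeta^2\le2(\mathbb EL-B)^2+3\beta^2+6(\mathbb E|z|)^2 .$$
Using $\bar u\le12u/11$ and $\rho\bar u\le1/6$, we obtain
$$I\le0.55\rho u(\mathbb EL-B)^2+0.126\beta^2+0.252(\mathbb E|z|)^2. \tag{8}$$

Next consider $J$. Given $\nu=2j$, we have
$$S=(1-2j)B+\sum_{k=1}^{2j}L_k+M'',$$
where the $L_k$ are independent copies of $L$. The variable $M''$ is centred, independent of them, and has variance at most $q/6$.

Let $\bar z$ be the average of $z_1,\dots,z_{2j}$. On $\{T=0\}$ we have $\sum_kL_k=-\sum_k\eta_k(z_k-\bar z)$, so
$$\Big(\sum_kL_k\Big)^2\le2j\sum_k(z_k-\bar z)^2 .$$
The right side has mean $2j(2j-1)\operatorname{Var}z$. Markov's inequality and $(x+y)^2\le3x^2+\frac32y^2$ therefore give
$$\Pr(T=0,\ |S|\ge1\mid\nu=2j)\le(2j-1)^2\big(3\beta^2+3\operatorname{Var}z+q/6\big).$$
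Since $(2j-1)^2\le9^{j-1}$, we have $\sum_j(2j-1)^2w_j\le\frac1{12}\cdot\frac{40}{39}$. Hence
$$J\le0.257(\beta^2+\operatorname{Var}z)+0.015q. \tag{9}$$

Finally, $z\le1$ implies
$$\operatorname{Var}z+(\mathbb E|z|)^2=\mathbb Ez^2+4\,\mathbb Ez_+\,\mathbb Ez_-\le\mathbb Ez_+^2+\mathbb E(z_-^2+4z_-).$$
The first term on the right is at most $hd_+$, because $|L|\ge\theta$. The second is at most $2(d_+-d)$, because $d_+-d=\mathbb E(z_-^2+2z_-)$. Adding (8) and (9) completes the proof. ∎

*Proof of Theorem 1(a).* By (5) and Lemma 4,
$$F-A-I-J\ge\gamma d_+-\Big[0.52(d_+-d)+(g+0.015)q+3.59\beta^2+0.55\rho u(\mathbb EL-B)^2\Big].$$
By (6), each of $0.52$, $g+0.015$, $3.59/5$ and $0.55$ is at most $\gamma-0.013$. By (4), the bracket is therefore at most $(\gamma-0.013)d_+$. Substituting in (7) yields
$$\Pr(|S|\ge1)\le K_m(u)-0.013\,\bar u\pi_0d_+\le K_m(u).$$

If $\Pr(|S|\ge1)=K_m(u)$, then $d_+=0$. By (4), this forces $d=q=B=\mathbb EL=0$. Thus $W=0$, and $V=L$ is a symmetric sign. Conversely, this distribution gives equality by (1). ∎

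The restriction on $u$ cannot be removed altogether. For $m=2$ and $X_j=\pm1/2$ with equal probabilities, we have $u=1/2$ and $\Pr(|S|\ge1)=1/2$, whereas $K_2(1/2)=13/32$.

### 4.4 Bounding a one-sided error

The same comparison gives the sharp form of Cantelli's inequality for i.i.d. sums.

**Theorem 2.** *Let $S$ be the sum of $m$ i.i.d. real variables with $\mathbb EX_1=p$ and $\mathbb EX_1^2\le p$. If $0<mp\le1/17$, then $\Pr(S\ge1)\le1-(1-p)^m$. Bernoulli variables attain the bound.*

*Proof.* The case $m=1$ is Markov's inequality for $X_1^2$. Otherwise put $u=mp$ and use the notation of Section 4.1, but let $V$ be the upper $p$-fraction of the distribution. Then $W+(m-1)a\le\theta\le L$ for some $\theta$. Taking means gives $\theta\ge B$.

From $\mathbb ES=u$ we get $u(\mathbb EL-B)=u-B$, that is, $(1-u)B=u(1-\mathbb EL)$. Since $\mathbb ES^2\le u+\rho u^2$, identity (3) gives
$$0\le q\le d+2\rho B .$$
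Also $d\le2(1-\mathbb EL)=2(1-u)B/u$, so $B\ge0$. It follows that $0\le\theta\le\mathbb EL\le1$. As $L\ge0$, we have $1-\mathbb EL\le d_+\le1$. Hence
$$B\le d_+/16,\qquad q\le9d_+/8,\qquad s=\bar uq\le\tfrac2{33}\cdot\tfrac98 .$$

Let $M_j$ be the sum of $j$ independent copies of $\xi=W-a$, and note that $\xi\le\theta-B$. Taylor's formula gives
$$(y+\xi)_+^3\le y_+^3+3y_+^2\xi+(3y_++\theta-B)\xi^2 .$$
Since $M_j$ is centred, $\mathbb E(M_j)_+\le\frac12\sqrt{js/m}$. Summing over $j=0,\dots,m-1$ yields $\mathbb E(M_m)_+^3\le(\theta-B)s+s^{3/2}$. Using $\theta-B\le\theta(1-B)$ and $B\le1/16$, we obtain
$$A':=\frac{\Pr(S\ge1\mid\nu=0)}{\bar u}\le q\,\frac{\theta-B+\sqrt s}{(1-B)^3}\le q\,(1.14\theta+0.32).$$
Lemma 3 now gives
$$F-A'\ge d_+\Big[1+\theta^2-\frac98\Big(1.14\theta+0.32+\frac{(1+\theta)^2}{17}\Big)\Big]\ge d_+\big(0.57-1.42\theta+0.93\theta^2\big).$$
The last quadratic has negative discriminant, so $F\ge A'$. Therefore
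$$\Pr(S\ge1)\le\Pr(\nu\ge1)+\bar u\pi_0(A'-F)\le1-(1-p)^m. \qquad ∎$$

### 4.5 The worst-case estimation error in games

**Theorem 3.** *Fix $m\ge1$ and $\sigma,\epsilon>0$. Put $t=\epsilon\sqrt m/\sigma$ and $u=1/t^2$. For simple random sampling, with suprema taken over games with any number of players:*

*(a) If $t\ge\sqrt6$, then*
$$\sup_{\sigma_i\le\sigma}\Pr(|\hat\phi_i-\phi_i|\ge\epsilon)=K_m(u).$$

*(b) If $t\ge\sqrt6$, then*
$$\sup_{\sum_i\sigma_i^2\le\sigma^2}\Pr(|\hat\phi-\phi|\ge\epsilon)=1-(1-u/m)^m .$$

*(c) If $t\ge4$, and $p$ is the smaller root of $(1-mp)^2=t^2mp(1-p)$, then*
$$\sup_{\sigma_i\le\sigma}\Pr(\hat\phi_i-\phi_i\ge\epsilon)=1-(1-p)^m .$$

*Proof.* For the upper bounds in (a) and (b), apply Theorem 1 to the centred marginal contributions divided by $m\epsilon$. For (c), apply Theorem 2 to
$$X_j=p+\sqrt{p(1-p)}\,(\Delta_i(O_j)-\phi_i)/\sigma .$$
This is allowed because $1-p\ge1-mp$ implies $mp\le1/(1+t^2)\le1/17$.

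For the lower bounds in (a) and (c), set $v(C)=0$ and $v(C\cup\{i\})=c_{|C|}$ whenever $i\notin C$. The position of $i$ is uniform, so this realises every finite distribution with rational probabilities.

- In (a), use the values $\pm m\epsilon$ with probability $p'/2$ each, and $0$ otherwise. Let the rational $p'$ increase to $u/m$.
- In (c), use the value $\sigma/\sqrt{p'(1-p')}$ with probability $p'$, and $0$ otherwise. Let the rational $p'$ increase to $p$. A single nonzero sample already gives an error of at least $\epsilon$.

For (b), choose a family of coalitions of size $\lfloor n/2\rfloor$ that is invariant under cyclic shifts of the players. Orbits have at most $n$ members, so its density $p'\le u/m$ can be made to approach $u/m$ as $n\to\infty$. Let $v=m\epsilon/\sqrt2$ on this family and $v=0$ elsewhere. Cyclic symmetry and $v(N)=0$ give $\phi=0$.

With probability $p'$, the marginal vector is $m\epsilon(e_k-e_l)/\sqrt2$, where $k$ and $l$ occupy positions $\lfloor n/2\rfloor$ and $\lfloor n/2\rfloor+1$. Otherwise it is zero. The total variance is thus at most $\sigma^2$. Across the $m$ orders, the $2m$ players in these positions are distinct except with probability at most $2m^2/n$. Hence the error probability is at least $1-(1-p')^m-2m^2/n$. Letting $n\to\infty$ proves (b). ∎

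**Corollary 1.** *Let $0<\delta\le1/7$. Simple random sampling guarantees $\Pr(|\hat\phi_i-\phi_i|\ge\epsilon)\le\delta$ in every game with $\sigma_i\le\sigma$ if and only if $u=\sigma^2/(m\epsilon^2)$ satisfies $u\le1/6$ and $K_m(u)\le\delta$.*

*Proof.* For $u\le1/6$, this is Theorem 3(a). For larger $u$, games of smaller variance show that the supremum is at least $K_m(1/6)$, which exceeds $1/7$ by (2). ∎

For example, the nominal 99% CLT interval has $t\approx2.576$. Its worst-case failure probability is about $0.142$ for $m=2$, $0.136$ for $m=10$, and $0.135$ in the limit. The shortest valid 95% interval centred at the sample mean has a half-width tending to about $4.39$ standard errors, against $4.47$ from Chebyshev's inequality. The numerical saving over [14] is thus small, and Corollary 1 shows that no further saving is possible for this estimator.

## 5 Stratified Sampling for Arrival Times

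The bad games in Theorem 3(a) depend only on a player's position, which suggests stratification. We can stratify for all players while still reusing each order, by sorting the coordinates of a Latin hypercube sample (see [16] for orders obtained from designs in the cube):

1. For each player $i$, draw a uniform permutation $\pi_i$ of $\{1,\dots,m\}$ and uniform variables $Y_{1i},\dots,Y_{mi}$ on $(0,1)$, all independently.
2. Set $U_{ji}=(\pi_i(j)-Y_{ji})/m$. Let $O_j$ order the players by their coordinates in $U_j=(U_{j1},\dots,U_{jn})$.
3. Return $\hat\phi_i=\frac1m\sum_j\Delta_i(O_j)$ for every player.

Let $m\ge2$, and put $\tilde m=\ln m!/\ln m$ and $\kappa=m/\tilde m$. Note that $\tilde m\ge m(1-1/\ln m)$. Bristiel and Caputo [1], sharpening a bound of Carlen, Lieb and Loss [2], proved that every nonnegative $m\times m$ matrix satisfies
$$\operatorname{per}(a_{jk})\le\prod_j\Big(\sum_ka_{jk}^{\kappa}\Big)^{1/\kappa}. \tag{10}$$

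**Theorem 4.** *Let $U$ be uniform on $(0,1)^n$. For every bounded measurable $f$ and every real $\lambda$,*
$$\mathbb E\exp\Big(\frac\lambda m\sum_jf(U_j)\Big)\le\Big(\mathbb E\,e^{\lambda f(U)/\tilde m}\Big)^{\tilde m}.$$
*For $n\ge2$, no larger number can replace $\tilde m$ for all $f$ and $\lambda$.*

*Proof.* We claim that $\mathbb E\prod_jf_j(U_j)\le\prod_j\|f_j\|_\kappa$ for bounded nonnegative functions $f_j$.

For $n=1$, let $a_{jk}$ be the average of $f_j$ over $((k-1)/m,k/m)$. The claim follows from (10), the identity $m^{m/\kappa}=m!$, and Jensen's inequality. For larger $n$, condition on the first $n-1$ coordinates and apply the one-dimensional case. Then apply the induction hypothesis to the functions $x\mapsto\|f_j(x,\cdot)\|_\kappa$. Taking $f_j=e^{\lambda f/m}$ proves the inequality.

Now suppose that it holds with $m'$ in place of $\tilde m$. Let $f$ be the indicator of $\{\lceil mx_1\rceil=\lceil mx_2\rceil\}$. This set has measure $1/m$, and it contains all the sample points with probability $1/m!$. Multiplying by $e^{-\lambda}$ and letting $\lambda\to\infty$ gives $1/m!\le m^{-m'}$, so $m'\le\tilde m$. ∎

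To apply this, regard $\Delta_i$ as a function of the arrival times, and take any function $G(x)=\sum_kG_k(\lceil mx_k\rceil)$. The design averages $G$ exactly, so subtracting it does not change the error. Suppose that $\Delta_i(U)-G(U)$ has range $r>0$ and variance $\tau^2$. Theorem 4 and the usual moment-generating-function bounds of Hoeffding [9] and Bernstein [8] give
$$\Pr(|\hat\phi_i-\phi_i|\ge\epsilon)\le2\exp\Big(-\tilde m\,\max\Big\{\frac{2\epsilon^2}{r^2},\ \frac{\epsilon^2}{2\tau^2+2r\epsilon/3}\Big\}\Big).$$
The algorithm does not need to know $G$.

## 6 Conclusions and Future Work

We determined the worst-case error probability of simple random sampling under a variance bound, for every sample size. The two-sided and Euclidean formulas hold from $\sqrt6$ standard errors onwards, and the one-sided formula from $4$. We also obtained dimension-free exponential bounds for stratified arrival times.

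The main remaining question concerns smaller deviations. At $t=1.96$, the three-point distribution gives a limiting failure probability of about 21.6%, while Chebyshev's bound is about 26.0%. We conjecture that the former is exact, but our proof does not reach this case.
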